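# Cyclic time aggregation can be exponentially slow for every even partition into three or more blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time aggregation solves an average cost Markov decision process by partitioning its states into blocks and optimizing the blocks exactly, one after another, in a fixed cyclic order. We ask whether a user who knows the process completely can always choose an even partition and an order for which few sweeps are needed. For three or more blocks the answer is no. For $n\ge8$ and $k\ge4n^4$, we construct one ergodic process, with $n$ controllable states, at most $k$ actions per state and data of polynomial length, together with one initial policy. Every partition, in every order, then needs at least $\lfloor k/(2n^4)\rfloor^{(d-6)/4}$ sweeps, where $d$ is at least the number of states outside the two largest blocks. For $k\ge n^5$, every even partition into three or more blocks needs $k^{\Theta(n)}$ sweeps. All but an exponentially small fraction of the partitions into two blocks are exponentially slow as well.

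*Keywords:* Time aggregation; Policy iteration; Markov decision processes; State space partition; Lower bounds

## 1. Introduction

Embedded Markov chains have long been used to reduce the size of problems in control and sensitivity analysis (Forestier & Varaiya, 1978; Zhang & Ho, 1991). For average cost Markov decision processes (MDPs), Cao, Ren, Bhatnagar, Fu, and Marcus (2002) showed that the actions on a subset of the states can be optimized exactly by policy iteration on the chain embedded in that subset. Other methods for this subproblem followed (Sun, Zhao, & Luh, 2007; Arruda & Fragoso, 2009). When all states are controllable, Cao et al. partition them into $N$ blocks and optimize the blocks cyclically. They prove that an optimal policy is reached. They also discuss even partitions, for which storage decreases with $N$, and leave it to the user to find a partition whose computational cost is acceptable.

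In this paper, we ask whether such a partition has to exist. We allow the user to know the MDP and its optimal policy, and to spend unlimited effort on choosing the blocks and their order. A negative answer therefore requires a single MDP that is slow for all these choices. This is hard to arrange, because any mechanism that delays the algorithm is solved in one step when the user puts it inside a block.

We show that such an MDP exists (Proposition 7). It has $n$ controllable states and at most $k$ actions per state, for any $n\ge8$ and $k\ge4n^4$. From a fixed initial policy, a partition whose two largest blocks have sizes $n_1$ and $n_2$ needs at least
$$\lfloor k/(2n^4)\rfloor^{(n-n_1-n_2-6)/4}$$
sweeps, whatever the cyclic order. No MDP needs more than $k^{n-n_1}$ sweeps. For even partitions with $N\ge3$ and $k\ge n^5$, the best partition can thus be as slow as enumerating all policies, up to a constant factor in the exponent. The only partitions that escape our bound are those close to a cut $\{1,\dots,r\},\{r+1,\dots,n\}$.

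The closest earlier work concerns switching rules for policy iteration. Exponential lower bounds are known for single switches in a prescribed order (Melekopoglou & Condon, 1994), for a round-robin rule with a prescribed order of the actions (Avis & Friedmann, 2017), and for Howard's rule (Fearnley, 2010). The last now holds even for deterministic MDPs (Zhong & Ye, 2026). Ashutosh et al. (2020) obtain $\Omega(k^{n/2})$ iterations for a specially designed rule. Disser and Mosis (2023) and Disser, Loho, Maat, and Mosis (2025) treat several rules, or classes of rules, at once. These works do not allow whole blocks to be solved exactly, or the order to be optimized for the instance. With singleton blocks, our result also applies to the geometric policy iteration of Wu and De Loera (2022), under every fixed ordering of the states.

We borrow three ideas. Keeping a state occupied with small improvements is the purpose of the deceleration lane of Friedmann (2009). Hiding a large improvement behind a small transition probability is due to Fearnley (2010). Multiplying the length of a path by repeating a smaller instance goes back to Klee and Minty (1972); see also Amenta and Ziegler (1999). We add a delay mechanism that survives exact block optimization in any cyclic order, and a way of making the algorithm itself find the states that its partition separates.

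The paper proceeds as follows. Section 2 gives two examples, and Section 3 defines the algorithm and a convenient class of MDPs. Section 4 introduces the delay mechanism, called a ladder. Section 5 builds a counter from ladders on given pairs of states. Section 6 treats arbitrary partitions, and Section 7 concludes.

## 2. Illustrative examples

The first example shows how much the choice of order can achieve. Suppose that an ergodic MDP has two actions per state, and fix an optimal policy. By the difference formula (1) below, every non-optimal policy can be improved at a state where it disagrees with the fixed one. Optimizing that state alone installs the optimal action. Repeating this lists distinct states, and any order that begins with this list finishes in one sweep. Thus every such MDP has a perfect order of singleton blocks, however hard it is for policy iteration.

The second example shows the effect of separating two states. At either state, action $p\in\{0,\dots,k-1\}$ stops the process with probability $\varepsilon_p=8^{-p}$ and then pays $p$. Otherwise the process moves to one of the two states at random. If the states use actions $p$ and $b$, the mean $G$ of their values satisfies
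$$G=\frac{\varepsilon_pp+\varepsilon_bb}{\varepsilon_p+\varepsilon_b}=b+\frac{p-b}{1+8^{p-b}}.$$
For fixed $b<k-1$, the best choice is $p=b+1$. In different blocks, the two states therefore climb one action per update. In the same block, they reach the top at once. We shall use separated pairs as timers, and arrange that the other pairs do no harm.

## 3. Cyclic time aggregation

Consider an MDP that is ergodic under every stationary policy. Its controllable states are $1,\dots,n$, each with at most $k$ actions. A policy $\mathscr L$ has transition matrix $P^{\mathscr L}$, cost vector $f^{\mathscr L}$, steady-state distribution $\pi^{\mathscr L}$, average cost $\eta^{\mathscr L}$ and potential vector $g^{\mathscr L}$.

**Algorithm 1** (Algorithm 2 of Cao et al., 2002).

(i) Choose an initial policy and an ordered partition $\mathscr S_1,\dots,\mathscr S_N$ of the controllable states.

(ii) At step $t=1,2,\dots$, take the block $\mathscr S_l$ with $l\equiv t \pmod N$. Replace the current policy by one that minimizes $\eta$ among the policies agreeing with it outside $\mathscr S_l$.

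The states of $\mathscr S_l$ are *updated* at this step, and the others are *frozen*. Ties may be broken arbitrarily. A *sweep* consists of $N$ consecutive steps. The number of sweeps needed is $T=\lceil t/N\rceil$, where $t$ is the first step that produces an optimal policy. A partition is *even* if its block sizes differ by at most one.

The Poisson equation gives the standard difference formula (see Cao, 1998)
$$\eta^{\mathscr L'}-\eta^{\mathscr L}=\pi^{\mathscr L'}\big[(f^{\mathscr L'}+P^{\mathscr L'}g^{\mathscr L})-(f^{\mathscr L}+P^{\mathscr L}g^{\mathscr L})\big].\tag{1}$$
Since $\pi^{\mathscr L'}>0$, a policy $\mathscr L$ is optimal on a block exactly when its actions on that block minimize $f+Pg^{\mathscr L}$.

**Proposition 1.** *If the largest block has $n_1$ states, then $T\le k^{n-n_1}$.*

**Proof.** If a step does not decrease $\eta$, then by (1) both the old and the new actions minimize $f+Pg$ on the block. The potentials are then unchanged up to a constant. Hence a sweep without a decrease ends at an optimal policy. After an update of the largest block, $\eta$ is determined by the actions outside it. No combination of these actions can therefore recur at such updates until the policy is optimal. □

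We specify MDPs by their value equations. A *system* gives each state a finite set of affine maps, called actions,
$$\alpha(v)=r_\alpha+\sum_s\phi_\alpha(s)v(s),\qquad \phi_\alpha\ge0,\qquad \theta_\alpha=1-\sum_s\phi_\alpha(s)>0 .$$
Every state has the *null action* $\alpha\equiv0$. We call $\theta_\alpha$ the exit probability and $r_\alpha/\theta_\alpha$ the exit value. The equations $v(s)=\mathscr L(s)(v)$ have a unique solution $v^{\mathscr L}$, whose entries lie between the smallest and the largest exit value. A system is *normalized* if its exit values lie in $[-1,1]$.

**Proposition 2.** *For every system on $\{1,\dots,n\}$ there is an MDP with the same actions, one additional uncontrollable state, and positive transition probabilities, with the following property. A policy $\mathscr L$ is optimal on a block exactly when its actions on that block maximize $\alpha(v^{\mathscr L})$.*

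**Proof.** Let $\theta=\min_\alpha\theta_\alpha$, and add a state $0$. Action $\alpha$ costs $-r_\alpha$. It moves to $s\ge1$ with probability $\phi_\alpha(s)$, to $0$ with probability $\theta_\alpha-\theta$, and to a uniformly random state with probability $\theta$. State $0$ costs nothing. It moves to a uniformly random state with probability $\theta$ and otherwise stays.

Put $g=-v^{\mathscr L}$, $g(0)=0$ and $\eta=-\theta\sum_sv^{\mathscr L}(s)/(n+1)$. Then $f+Pg$ equals $\eta-\alpha(v^{\mathscr L})$ for action $\alpha$, and equals $\eta$ at state $0$. Thus $g$ is a potential vector of $\mathscr L$, and the claim follows from (1). □

Given an ordered partition, a *run* of a system is a sequence of vectors $v_1,v_2,\dots$ with these properties:

- A state updated at step $t$ takes an action maximizing $\alpha(v_t)$, and holds it until its next update.
- A state $s$ holding $\alpha$ satisfies $v_t(s)=\alpha(v_t)$.
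- A state that has not yet been updated is called *cold*. Its value is any number at most $0$, which may change from step to step.

Some blocks may contain no states of the system. By Proposition 2, Algorithm 1 started from the null actions produces a run. From step $N$ on, no state is cold and $v_t$ is the value vector of a policy. Any finite run of at least $N$ steps can therefore be continued indefinitely by Algorithm 1. We usually omit the subscript $t$.

To embed a normalized system $M$ in a larger one, let $\sigma$ be an affine function of the values, called a *floor*, and let $\lambda>0$. Replace each action $\alpha$ of $M$ by
$$\alpha^\sigma(v)=\lambda r_\alpha+\sum_s\phi_\alpha(s)v(s)+\theta_\alpha\sigma=\sigma+\lambda\alpha(u),\qquad u=(v-\sigma)/\lambda .\tag{2}$$
The null action becomes $\sigma$. In the coordinates $u$, these are exactly the actions of $M$, however the floor moves. If $v_{\max}$ is the largest value on a set containing the states of $M$, then
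$$\alpha^\sigma(v)\le(1-\theta_\alpha)v_{\max}+\theta_\alpha(\sigma+\lambda).\tag{3}$$
In particular, if a state attaining $v_{\max}$ holds $\alpha^\sigma$, then $v_{\max}\le\sigma+\lambda$.

## 4. Ladders

A ladder extends the second example of Section 2. It watches a *signal* $D=v(a)-v(a')$, where $a$ and $a'$ are two *marker* states, and restarts part of its climb when $D$ crosses a threshold $c\in(0,1)$.

Fix even integers $Q\ge2$ and $R\ge8$, an integer $h\ge2$, and $\gamma\in(0,1)$. Put
$$\tau=\frac1{400Q},\qquad\beta=\frac1{8hQ},\qquad\nu=\frac{\beta^R\tau\gamma}{8h},\qquad\beta'=\beta\nu .\tag{4}$$
The *heights* $p=1,2,\dots$ are divided into consecutive *stages* $1,\dots,Q$. An odd stage has 8 heights. An even stage $j<Q$ has $R$ heights and is called *timed*. Stage $Q$ has one height.

Let $p_j$ be the first height of stage $j$, and for $p$ in that stage put $\bar x_p=j+\frac14+(p-p_j)\nu$. An untimed height has one *option*, with *target* $\bar x_p$. A timed height has two options, with targets
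$$\bar x_p+\tau v(a)\qquad\text{and}\qquad\bar x_p+\tau\,(v(a')+c).\tag{5}$$
The first is larger when $D>c$, and the second when $D<c$. Let $x_p$ be the largest current target at height $p$.

Each height has a weight $\varepsilon_p>0$. We require $\varepsilon_{p+1}=\beta\varepsilon_p$ inside a stage and $\varepsilon_{p+1}\le\beta'\varepsilon_p$ between stages. Height $0$, which forms stage $0$, is called the *ground*, and $\varepsilon_0=\varepsilon_1/\beta'$.

The states that climb the ladder are its *members*. We use ladders in two settings, so we list the properties that both will have. Let $Q_0\le Q$.

**Assumption 1.** There are at most $h$ members, and they lie in exactly two blocks. Each member holds an option or is on the ground. All start on the ground, and a member changes only when it is updated. At every step there are a number $G$ and, for each member, a *surplus* $e(s)$ such that:

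(i) A member holding an option of height $p$ and target $x$ has $e(s)=\varepsilon_p(x-G)$. A member updated at this step has $e(s)\ge\varepsilon_p(x_p-G)$ for all $p\ge1$.

(ii) If $G\ge1$, every member on the ground has $e(s)\le-\varepsilon_0$.

(iii) $|\sum_se(s)|\le\beta'\varepsilon_p$ for every height $p$ of stages $0,\dots,Q_0$.

(iv) The numbers $\tau v(a)$ and $\tau(v(a')+c)$ are at most $1/100$. From step $N$ on, they are at least $-1/100$.

A step that updates members is a *move*. The two blocks alternate, so each sweep contains exactly two moves. The *stage of the ladder* is the lowest stage of a member.

**Proposition 3.** *Under Assumption 1, the following hold for heights $b$ and stages $j\ge1$ up to the end of stage $Q_0$.*

(a) *If a frozen member has height $b$ at a move, the updated members take heights at most $b+1$.*

(b) *In stage $0$ we have $G<1$. In stage $j$ we have $|G-j-\frac14|\le\frac1{20}$.*

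(c) *If all frozen members are in stages at least $j$ at a move, so are the updated members.*

(d) *Suppose that at a move $|D-c|\ge\gamma$, and every frozen member holds the worse option of a height in the timed stage $j$. Then the updated members take height $p_j$.*

**Proof.** By (iv), the targets of stage $j$ are within $1/40$ of $j+\frac14$, except that timed targets may be lower during the first sweep. This exception is harmless. The proof of (a) for $b\le1$ uses only upper bounds on timed targets, and shows that no height exceeds 2 in that sweep.

Put $x_0=3/4$ and $\Delta=x_{b+1}-x_b$. We first show that
$$\varepsilon_p(x_p-x_b)\le\tfrac12\varepsilon_{b+1}\Delta\qquad(p\ge b+2).\tag{6}$$
If $b+1$ begins a stage, then $\Delta\ge\frac12$ and the left side is at most $Q\beta\varepsilon_{b+1}$. Otherwise $\Delta=\nu$. The left side is then $(p-b)\beta^{p-b-1}\nu\varepsilon_{b+1}\le2\beta\nu\varepsilon_{b+1}$ if $p$ is in the stage of $b$, and at most $Q\beta'\varepsilon_{b+1}$ if it is not. Each case gives (6).

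(a) Suppose that $G\ge x_b+\Delta/2$. Then $G\ge1$, all members of height at most $b$ have negative surplus, and the given member has surplus at most $-\varepsilon_b\Delta/2$. By (6), every higher member has surplus at most $\varepsilon_{b+1}\Delta\le\beta\varepsilon_b\Delta$. The sum is at most $-\varepsilon_b\Delta/4<-\beta'\varepsilon_b$, contrary to (iii). Hence $G<x_b+\Delta/2$.

For $p\ge b+2$, the difference $\varepsilon_{b+1}(x_{b+1}-G)-\varepsilon_p(x_p-G)$ decreases with $G$, and by (6) it is positive at $G=x_b+\Delta/2$. By (i), no updated member takes height $p$.

(b) In stage $0$, the inequality $G\ge1$ would give a total surplus at most $-\varepsilon_0+hQ\beta'\varepsilon_0$, contrary to (iii). In stage $j$, take a member in that stage, of height $p$. If $G>j+\frac3{10}$, its surplus is below $-\varepsilon_p/40$ and every other surplus is at most $Q\beta'\varepsilon_p$. If $G<j+\frac15$, its surplus exceeds $\varepsilon_p/40$ and all others are positive. Both cases contradict (iii).

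(c) Otherwise $G<j$ by (b). The frozen members then have positive surplus, and by (i) each updated member has surplus at least $\varepsilon_{p_j}/5$. This contradicts (iii).

(d) Write $\varepsilon=\varepsilon_{p_j}$ and $x=x_{p_j}$. By (c), all heights are at least $p_j$. By (6), $\varepsilon_p(x_p-x)\le\beta\varepsilon\nu$ for all $p>p_j$.

Suppose that $x-G\le\nu$. Each updated member then has surplus at most $2\varepsilon\nu$. Each frozen member has weight at least $\beta^R\varepsilon$ and target at most $G+(R+1)\nu-\tau\gamma\le G-\tau\gamma/2$. The total surplus is at most $\varepsilon(2h\nu-\beta^R\tau\gamma/2)=-2h\nu\varepsilon$, contrary to (iii).

Thus $x-G>\nu$. For $p>p_j$ we obtain $\varepsilon_p(x_p-G)\le\beta\varepsilon(\nu+x-G)<\varepsilon(x-G)$, and (i) gives the claim. □

We next describe the signals that keep a ladder waiting. Let $K,B,W$ be positive integers and $\delta>0$. An infinite signal sequence has *type* $(K,B,W,\delta)$ if its steps can be divided into consecutive intervals $I_1,J_1,\dots,I_K,J_K$ such that:

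- $D\ge\delta$ throughout every $J_r$. The interval $J_K$ is infinite, and the other $J_r$ have between $N$ and $WN$ steps.
- Every $I_r$ has at most $BN$ steps. For $r\ge2$, it contains a whole sweep with $D=0$.

**Proposition 4.** *Let Assumption 1 hold, and let $1\le j\le Q_0$.*

(a) *Until it exceeds $Q_0$, the stage of the ladder does not decrease or skip a value. If stage $j<Q$ is reached, it lasts at least three sweeps.*

(b) *Let stage $j$ be timed, and let $R=2W+4B+2$. Suppose that, while this stage lasts, the signal agrees with a sequence of type $(K,B,W,\delta)$ starting at the first step of the stage. Suppose also that $\delta>c$, and that this sequence has $|D-c|\ge\gamma$ after its first sweep. Then the stage lasts through the first sweep of $J_K$.*

**Proof.** (a) Monotonicity is Proposition 3(c). Consider the first move at which the stage is at least $j$. Its frozen members took their heights at the preceding move, while some member of the other block was below $p_j$. By Proposition 3(a), they have height $p_j$, and the updated members take heights at most $p_j+1$. Each further move increases the largest assigned height by at most one. The next six moves therefore stay in stage $j$.

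(b) We show by induction on the moves of the stage, up to the end of the first sweep of $J_K$, that all assigned heights lie in stage $j$.

Consider an interval $I_r$, $r\ge2$, that has already been completed. The last move of $J_{r-1}$ has $D>c$, and some move of $I_r$ has $D=0$. At the first move of $I_r$ with $D<c$, the frozen members therefore hold the first option in (5). By Proposition 3(d), this move assigns height $p_j$.

It follows that the current move comes at most $W+2B$ sweeps after a move that assigned heights at most $p_j+1$, either such a restart or the first move of the stage. Its heights are at most $p_j+1+2(W+2B)=p_j+R-1$, which completes the induction. The stage can end only after an earlier move has assigned a height beyond it, so the claim follows. □

## 5. A counter on given pairs of states

A system with markers has a given type *for a partition* if the signal of each of its runs, for every order of the blocks, has that type. A pair of states is *split* if its states lie in different blocks. We now show that one split pair can make a system run $q$ times.

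**Proposition 5.** *Let $M$ be a normalized system with markers, and let $q\ge2$, $B$, $W$ and $\delta\le1$ be given. There is a normalized system $M'$, with the same markers and four new states $z,z',y_0,y_1$, with the following property. If $M$ has type $(K,B,W,\delta)$ for a partition, then $M'$ has type*
$$\big(K',\ B+7,\ W+2B+2,\ \delta/(640q^2)\big),$$
*where $K'=qK$ if $\{z,z'\}$ is split and $K'=K$ otherwise.*

**Proof.** *Construction.* Put $Q=2q$, $R=2W+4B+2$, $h=2$ and $\lambda=1/(80Q)$. Let $\Pi$ be the number of policies of $M$, and let $D^{\mathscr L}$ be the signal under policy $\mathscr L$. Divide $(0,\lambda\delta)$ into $\Pi+1$ equal open intervals. One of them contains none of the numbers $\lambda D^{\mathscr L}$. Taking its midpoint as $c$ gives
$$|\lambda D^{\mathscr L}-c|\ge\gamma:=\lambda\delta/(2\Pi+2)\qquad\text{for all }\mathscr L.\tag{7}$$

Take the ladder with these parameters, with $\varepsilon_1=\beta'$ and weight ratio $\beta'$ between stages. Define
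$$G=\frac{v(z)+v(z')}2,\qquad L_j=\frac{2jG-j^2}{4Q},\qquad\sigma_i=\frac{v(y_i)}2-2\lambda\quad(i=0,1).$$
Besides the null action, the states have the following actions.

- The states $z$ and $z'$ have the action $G+\varepsilon_p(x-G)$ for each option, where $p$ is its height and $x$ its target.
- The state $y_0$ has the actions $L_j$ with $j$ odd, and $y_1$ those with $j$ even, for $1\le j\le Q$. Their null action is $L_0$.
- Each old state has the action $\sigma_0$, and its actions from $M$ placed on the floor $\sigma_1$ by (2).

All coefficients are nonnegative, all exit probabilities are positive, and all exit values lie in $[-2Q,2Q]$. We analyze this system, and obtain $M'$ by dividing all constant terms by $2Q$. The signal level $\lambda\delta$ then becomes $\delta/(640q^2)$.

*The floors.* We have $L_j=(G^2-(G-j)^2)/(4Q)$. If $|G-m-\frac14|\le\frac1{20}$ for a stage $m\ge1$, then $L_m\ge L_j+8\lambda$ for all $j\ne m$. For $m<Q$, the next largest is $L_{m+1}$. Consequently, if $y_i$ holds $L_m$ at such a step, then
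$$\sigma_i\ge\max\{0,\sigma_{1-i}\}+2\lambda.\tag{8}$$

Put $\mu=\max\{0,\sigma_0\}$. We use two observations.

(A) If $\sigma_1\le\mu-2\lambda$, then by (3) all old states have values at most $\mu$, and every action from $M$ has value below $\mu$. An updated old state therefore takes the better of the null action and $\sigma_0$.

(B) Suppose that $\sigma_1\ge\mu+2\lambda$ throughout an interval of steps, just before which no old state holds an action from $M$. Updated old states then take actions from $M$, since $\sigma_1$ is one of them. Those not yet updated in the interval have values below $\sigma_1$. By (2), the vectors $(v-\sigma_1)/\lambda$ on this interval form a run of $M$.

*The pair is not split.* Before its first update, $G\le0$, so $y_1$ is cold or holds the null action. At each update of the pair, both states attain the maximum over the same actions, and this maximum is their mean $G$. Hence $G$ equals the largest target, $Q+\frac14$, and both states hold the last height.

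At the first update of $y_1$ from then on, which occurs by step $2N$, it takes $L_Q$. Before that step $\sigma_1\le-2\lambda$, so (A) applies. From that step on, (8) and (B) apply. The signal has the stated type with $K'=K$.

*The pair is split.* Put $e(s)=v(s)-G$, and regard a member that is cold or holds the null action as being on the ground. The two surpluses sum to zero. Moreover $v\le2Q$ always, and $v\ge-2Q$ from step $N$ on. Thus Assumption 1 holds with $Q_0=Q$.

We also need the pair to make progress. Suppose that the frozen member holds the null action or a best option, at a height $b$ that is not the last. If the updated member took a height at most $b$, then $G$, a weighted mean of the two targets, would be at most the frozen target. Here the null action has weight 1 and target 0. The frozen surplus would be nonnegative, and the updated surplus would be at least $\varepsilon_{b+1}(x_{b+1}-G)>0$. This is impossible, so the updated member takes height $b+1$.

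With Proposition 3(c), this shows that stage $0$ lasts at most two sweeps. It also shows that an odd stage ends within nine moves of its start, and so lasts at most five sweeps.

An odd stage $m$ lasts at least three sweeps. In the first, $y_0$ takes $L_m$ and $y_1$ takes $L_{m+1}$. In the second, every old state takes $\sigma_0$, by (8) and (A). Throughout the third, $D=0$.

When stage $m+1$ begins, $y_1$ already holds $L_{m+1}$. By (8) and (B), this whole stage is a run of $M$. If the stage ends, we extend that run indefinitely. If the stage is timed, (7) and Proposition 4(b) show that it lasts through the first sweep of $J_K$. During $J_K$ we have $D>c$, so each move takes the first option in (5), and that option remains the best. The stage therefore ends within $R+2$ moves of the start of $J_K$, that is, within $W+2B+2$ sweeps. Stage $Q$ never ends.

We obtain $q$ successive runs of $M$, each with $K$ intervals of high signal. Join the interval $I_1$ of each run to the preceding odd stage, and join stage $0$ to the first of these. This gives the stated type with $K'=qK$. □

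**Proposition 6.** *Let $q\ge2$ and $\ell\ge1$. Take two markers, $4\ell$ further states, and $\ell$ disjoint pairs among the latter. There is a normalized system on these states, with at most $28q\ell^2$ actions per state, that has type*
$$\big(q^{\ell'},\ B_\ell,\ W_\ell,\ (640q^2)^{-\ell}\big),\qquad B_\ell=7\ell+1,\quad W_\ell=7\ell^2-3\ell+1,$$
*for every partition, where $\ell'$ is the number of split pairs. Its data are rational, of length polynomial in $\ell$ and $q$.*

**Proof.** Start with the markers alone. Give $a$ the constant actions $0$ and $1$, and give $a'$ the null action. This system has type $(1,1,1,1)$. Apply Proposition 5 once for each pair, using the unpaired states as $y_0$ and $y_1$. The identities $B_{i+1}=B_i+7$ and $W_{i+1}=W_i+2B_i+2$ give the type.

Application $i$ has $R=14i^2-6i$. It gives each new state at most $q(8+2R)$ actions, and each old state two more. This yields the bound $28q\ell^2$.

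In each application, $\log\Pi=O(\ell\log(q\ell))$ and $\delta$ is the explicit number above. The quantities in (4) and (7), and hence the weights, have polynomial length. Later applications change an existing action only by (2) and by rescaling, so its length remains polynomial. □

## 6. The general case

A user can defeat the counter of Proposition 6 by keeping each of its pairs together. We therefore run many counters in succession, with different pairings. This requires a further ladder, which the user could also put inside a block. To prevent this, we let its membership grow, one state at a time, until it meets a second block.

For a partition of $\{1,\dots,n\}$, define
$$d=n-\max_{r,\mathscr S,\mathscr S'}\big(|\mathscr S\cap\{1,\dots,r\}|+|\mathscr S'\cap\{r+1,\dots,n\}|\big),\tag{9}$$
where $0\le r\le n$ and $\mathscr S,\mathscr S'$ are blocks, possibly equal. This measures the distance from a cut into an initial and a final segment. Clearly $d\ge n-n_1-n_2$, where $n_1$ and $n_2$ are the two largest block sizes.

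**Proposition 7.** *Let $n\ge8$, $k\ge4n^4$ and $q=\lfloor k/(2n^4)\rfloor$. There are an MDP and an initial policy such that, for every partition, every order of its blocks, and every way of breaking ties, Algorithm 1 needs*
$$T\ge q^{(d-6)/4}$$
*sweeps. The MDP has $n$ controllable states, one uncontrollable state, at most $k$ actions per state, and positive transition probabilities. Its data are rational, of length polynomial in $n$ and $k$.*

**Proof.** By Proposition 2, it suffices to construct a system. The initial policy consists of the null actions.

*The counters.* The markers are $n-1$ and $n$. For $2\le i\le n-6$, put
$$\ell_i=\lfloor(n-i-2)/4\rfloor,\qquad C_i=\{i+1,\dots,i+4\ell_i\}.$$
The complete graph on $C_i$ is a disjoint union of $4\ell_i-1$ perfect matchings. Halving each gives $2(4\ell_i-1)$ sets of $\ell_i$ disjoint pairs, and every pair lies in exactly one of these sets. For each set, take the system of Proposition 6. Extend it to $\{i+1,\dots,n\}$ by giving the unused states only the null action. We call these the counters of *era* $i$. There are fewer than $n^2$ counters in all.

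Let $B$, $W$ and $\delta$ be the parameters in Proposition 6 for $\ell=\ell_2$. They are valid for every counter. Let $\theta$ be the smallest exit probability in any counter.

List the counters by increasing era. Assign to each, in turn, an odd stage and the following timed stage. Add two final stages, which form era $n$, and let $Q$ be the total number of stages. Put
$$R=2W+4B+2,\qquad h=n,\qquad\rho=\frac\theta{20Q},\qquad\lambda=\rho^Q.$$
Choose $c$ and $\gamma$ as in (7), with $\Pi$ now counting the policies of all the counters. This determines the quantities in (4). Finally put
$$\zeta=\frac{\lambda\beta'}{4nQ},$$
and take the ladder with $\varepsilon_1=\zeta$ and weight ratio $\zeta^2$ between stages.

*The actions.* The heights *available* to state $s$ are those of the eras $i\ge s$. Let $p(s)$ be the first of them, and define
$$w_s=\frac{\varepsilon_{p(s)}}\zeta,\qquad G=\frac{\sum_sw_sv(s)}{\sum_sw_s},\qquad\sigma_j=G+\rho^j\big(j+\tfrac34-G\big).$$
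Besides the null action, state $s$ has the following actions.

- For each option of an available height $p$, with target $x$, it has the *ladder action* $G+(\varepsilon_p/w_s)(x-G)$.
- For each odd stage $j$ of an era $i<s$, it has the action $\sigma_j$.
- For each even stage $j$ of an era $i<s$, it has its actions from the counter of that stage, placed on the floor $\sigma_j$ by (2).

We call the last two kinds *floor actions* of stage $j$. All coefficients are nonnegative, all exit probabilities are positive, and all exit values lie in $[-2Q,2Q]$. Hence $|v|\le2Q$.

Since $\ell_2+1\le n/4$, each counter contributes at most $\max\{28q\ell_2^2+1,\ 8+2R\}\le2qn^2$ actions to a state. Era $n$ and the null action contribute ten more. The total is at most $2qn^4\le k$. There are polynomially many heights, and the parameters $\theta,\rho,\lambda,\gamma,c,\nu,\zeta$ have polynomial length in turn. So do all the data.

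A ladder action has value at most $G+4Q\zeta\le G+\lambda$. Applying (3) to a state of largest value gives, for every policy,
$$\max_sv(s)\le\max\{0,\ G+\lambda,\ \max_j\sigma_j+\lambda\}.\tag{10}$$

*The era selected by the partition.* Fix an ordered partition. The policy in which all states hold the last height has $v\equiv Q+\frac14$. An optimal policy maximizes $v$ componentwise, so it has $G\ge Q+\frac14$. In particular, the initial policy is not optimal, and we may assume $d\ge7$.

Let $i$ be the first state outside the block of state 1. By (9), it exists and $i\le n-6$. The states $1,\dots,i$ lie in exactly two blocks. We take them as the members, with surpluses $e(s)=w_s(v(s)-G)$.

Let $m_0$ be the first stage of era $i$, and let $\varepsilon$ be the weight of its first height. Regard a member as being on the ground unless it holds a ladder action of a stage at least $m_0$. We claim that the stages from $m_0$ on satisfy Assumption 1, with $Q_0$ the last stage of era $i$. Here $m_0-1$ is subtracted from $G$, from the targets and from the stage numbers. The parameters (4) remain valid, because $Q$ enters the estimates of Section 4 only as an upper bound on the number of stages. We keep the original numbering below.

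Condition (i) follows from the definition of the ladder actions, and (iv) from $|v|\le2Q$. For $s>i$ and any height $p$ of era $i$, we have $w_s\le\zeta\varepsilon_p$. Since $\sum_{s=1}^nw_s(v(s)-G)=0$,
$$\Big|\sum_{s\le i}e(s)\Big|\le4nQ\zeta\varepsilon_p\le\beta'\varepsilon_p,$$
which is (iii).

For (ii), let $G\ge m_0$. We must show that a member on the ground has surplus at most $-\varepsilon/\beta'$. A ladder action of an earlier era has surplus at most $-\varepsilon/(2\zeta^2)$, which suffices. For the other actions, note that
$$\sigma_j-G\le-\tfrac14\rho^{m_0-1}\quad(j<m_0),\qquad\sigma_j-G\le Q\rho^{m_0}\quad(j\ge m_0).$$
The floor actions of a member all belong to stages $j<m_0$. By (3) and (10), each has value at most
$$G+Q\rho^{m_0}+\lambda-\tfrac14\theta\rho^{m_0-1}=G+\lambda-4Q\rho^{m_0}\le G-\lambda .$$
The null action also has value at most $G-\lambda$. Since $w_s\ge\varepsilon/\zeta$ for $s\le i$, the surplus is at most $-\lambda\varepsilon/\zeta\le-\varepsilon/\beta'$. This proves the claim.

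By Proposition 1, the algorithm eventually reaches $G\ge Q+\frac14$. By Propositions 3(b) and 4(a), it first passes through every stage of era $i$, and spends at least three sweeps in each.

*The counters of this era are executed.* In a stage $m$ of era $i$, Proposition 3(b) gives $\sigma_m\ge G+\frac9{20}\rho^m$. Every other floor, every ladder action and the null action have values at most $G+\frac1{20}\rho^m$. By (10), all values are at most $\sigma_m+\lambda$. By (3), a floor action of a stage other than $m$ has value at most
$$\sigma_m+\lambda-\tfrac25\theta\rho^m<\sigma_m .$$
Each state $s>i$ has the action $\sigma_m$. When updated, it therefore takes a floor action of stage $m$.

Thus, at the end of an odd stage $m-1$, all states $s>i$ hold $\sigma_{m-1}$. During the following stage $m$, this floor lies below $\sigma_m$. By (2), the vectors $(v-\sigma_m)/\lambda$ form a run of the counter of stage $m$, in which the states still holding $\sigma_{m-1}$ are cold. If $\ell'$ pairs of this counter are split, then (7) and Propositions 4(b) and 6 show that the stage lasts at least $q^{\ell'}$ sweeps. Throughout it $G<Q$, so the policy is not optimal. Hence $T\ge q^{\ell'}$.

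*One counter has many split pairs.* Let $4\ell_i-d'$ be the largest number of states of $C_i$ in one block. Each state of $C_i$ is separated from at least $d'$ others, so at least $2\ell_id'$ pairs in $C_i$ are split. One of the $2(4\ell_i-1)$ counters of era $i$ therefore has $\ell'\ge d'/4$. Taking $r=i-1$ in (9), and using $4\ell_i\ge n-i-5$, we get
$$d\le n-(i-1)-(4\ell_i-d')\le d'+6 .$$
Thus $T\ge q^{(d-6)/4}$. □

**Proposition 8.** *For the MDP and initial policy of Proposition 7, the following hold for every order of the blocks.*

(a) *Every even partition into $N\ge3$ blocks has $q^{(n-22)/12}\le T\le k^n$. If $k\ge n^5$, then $\log T=\Theta(n\log k)$ as $n\to\infty$, uniformly over these partitions.*

(b) *The partition into singletons has $T\ge q^{(n-8)/4}$.*

(c) *All but at most $4(n+1)2^{0.82n}$ of the $2^n$ assignments of the states to two blocks have $T\ge q^{(n-24)/16}$.*

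**Proof.** In (a), $d\ge n-2\lceil n/3\rceil\ge(n-4)/3$, and the upper bound is Proposition 1. If $k\ge n^5$, then $k/n^4\ge k^{1/5}$, so $\log q=\Theta(\log k)$. In (b), $d=n-2$. In (c), an assignment with $d\le n/4$ is determined by the triple $(r,\mathscr S,\mathscr S')$ in (9) and a set of at most $n/4$ exceptional states. There are $4(n+1)$ triples and at most $2^{0.82n}$ such sets. □

A system with smallest exit probability $\theta<1$ is also a discounted MDP. The discount factor is $1-\theta$, the rewards are $r_\alpha$, and the transition probabilities are $\phi_\alpha/(1-\theta)$, with the remaining probability sent to an absorbing state of reward zero. Exact optimization of a block gives the same runs. Propositions 7 and 8 therefore hold for this discounted problem too, apart from the positivity of the transition probabilities. In particular, Proposition 8(b) applies to geometric policy iteration with any fixed ordering of the states. The upper bound of Wu and De Loera (2022) is consistent with this, because our discount factor is exponentially close to one.

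## 7. Conclusions

We have shown that the running time of cyclic time aggregation cannot always be repaired by choosing the partition well. One MDP of polynomial size is exponentially slow for all even partitions into three or more blocks, in all orders. For $k\ge n^5$, the bound is optimal up to a constant factor in the exponent. It counts only sweeps, so it holds however the individual blocks are solved.

The construction uses at least order $n^4$ actions per state and exponentially small probabilities. By the first example of Section 2, two actions per state cannot give the same result, and it would be useful to know whether a larger constant can. Our timers also depend on the blocks being visited in a fixed cyclic order.

The case of two blocks is not completely settled. Our bound covers almost all such partitions, but says nothing about those close to an initial segment and its complement. We do not know whether every MDP has a partition into two blocks of comparable size that needs only polynomially many sweeps.
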